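# Quantum State Tomography with Product SIC POMs and Local Collective Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tomography of a state shared by $k\ge2$ parties, each of whom may measure arbitrarily many copies of its own subsystem collectively. The parties share no additional entanglement, and they communicate only between batches of copies, when they hold no quantum information. We prove that, in the large-sample limit, every such protocol has a worst-case mean squared error of at least one sixth of that of the product symmetric informationally complete (SIC) measurement. This holds for all estimators, all dimensions, and all $k\ge2$. The factor can be replaced by one that tends to 1 exponentially in $k$ and, for fixed $k\ge5$, by one that tends to 1 as all local dimensions grow. For two parties, by contrast, local two-copy measurements beat the product SIC measurement by a factor of more than $9/8$ near the completely mixed state. We also determine, up to a universal constant, the number of copies needed for mean trace distance $\varepsilon$, provided that $\varepsilon$ is below a threshold of order $(2^kd)^{-1/2}$, where $d$ is the total dimension. The proofs rest on a dimension-free monogamy inequality with an optimal constant.

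## I. INTRODUCTION

The number of copies needed to reconstruct an unknown quantum state depends on the measurements that are available. For a composite system, a measurement may be entangled across the subsystems, across the copies, or both. The first kind of entanglement requires quantum links between laboratories, whereas the second requires only a quantum memory in each laboratory. It is therefore of interest to know how much the second is worth without the first.

Among probability operator measurements (POMs) on single copies, the symmetric informationally complete (SIC) POMs [1] are optimal for linear state tomography [2]. Zhu and Englert [3] proved that a tensor product of local SIC POMs, called a product SIC POM, is likewise optimal among product measurements. They found its mean squared error (MSE) to be only slightly larger than that of the joint SIC POM for two parties, but exponentially larger for many parties. Their optimality result concerns a fixed measurement on one copy at a time, followed by linear reconstruction.

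Collective measurements on several copies can do much better than SIC POMs. The gain from two copies was studied by Gill and Massar [4] and determined in every dimension by Zhu and Hayashi [5]. In dimension $d$, reaching trace distance $\varepsilon$ takes of order $d^2/\varepsilon^2$ copies with unrestricted measurements [6,7] and of order $d^3/\varepsilon^2$ with single-copy measurements [8]. Batches of $n\le d^2$ copies give a gain of order $\sqrt n$. This trade-off was found in a restricted range, and up to logarithms, by Chen, Li, and Liu [9]. It was completed by the protocol of Pelecanos, Spilecki, and Wright [10] and the lower bounds of Keskin *et al.* [11] and of Nayak and Zhou [12].

Much less is known about collective measurements that are products across the parties. For two systems of dimension $d_1$, the protocols of Refs. [3,13] use of order $d_1^6/\varepsilon^2$ copies, while the lower bounds just quoted give only $d_1^4/\varepsilon^2$ once the batches are large. For $k$ qubits, Acharya *et al.* [14] proved a lower bound of order $10^k/(\sqrt k\,\varepsilon^2)$ for product measurements, but with one copy measured at a time. Other tasks point in both directions: local collective measurements do not reduce the order of the cost of distributed inner product estimation [15], but they do help in state discrimination [16].

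In this article we bound how far the product SIC POM can be improved by local collective measurements of unlimited size, combined with adaptivity between batches and arbitrary estimators.

First, we prove a monogamy inequality. A state prepared from the outcome of a collective measurement can resemble each measured copy to some degree, but the squares of these overlaps, measured from their chance value, sum to at most 4. The constant is independent of the dimension and of the number of copies, and it is optimal.

Second, we show that the Fisher information about correlations between parties is a sum of products of such overlaps, with one factor for each party. For one party the sum can grow like $\sqrt n$, but for two or more parties it is bounded. Consequently, the large-sample worst-case MSE of the product SIC POM can be reduced by at most a factor of 6. For two parties some reduction is possible near the completely mixed state, in every dimension. For many parties the possible relative reduction is exponentially small, and for five or more parties it also vanishes as the local dimensions grow.

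Two restrictions apply throughout. The parties do not communicate while they hold quantum information, so general protocols of local operations and classical communication are not covered. In addition, the number of copies must be large, as in Ref. [3]. We give explicit thresholds, which are polynomial in $d$. The lower bounds of Refs. [11,12,14] cover a wider range of accuracies.

Section II describes the model and the known results that we use. Section III proves the monogamy inequality and its consequences for one party. Section IV derives the bounds on tomographic efficiency and treats the bipartite and multipartite cases. Section V is a summary.

## II. SETTING THE SCENE

### A. Product SIC POMs and correlation sectors

Consider $k\ge2$ parties with local dimensions $d_m\ge2$ and total dimension $d=\prod_m d_m$. For each party, choose a Hilbert–Schmidt (HS) orthonormal basis of the traceless Hermitian operators. Given a nonempty set $S$ of parties, form all tensor products that have one of these basis operators at each $m\in S$ and $1/\sqrt{d_m}$ at each $m\notin S$. We denote these products by $B_\mu$, write $\mu\sim S$, and call their span the *sector* $S$. Every state has a unique expansion

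$$
\rho=\frac1d+\sum_\mu\theta_\mu B_\mu ,\qquad \|\theta\|=\|\rho-1/d\|_{\rm HS}.
$$

To each sector we attach its dimension $D_S$ and two further numbers,

$$
D_S=\prod_{m\in S}(d_m^2-1),\qquad v_S=\frac1d\prod_{m\in S}(d_m+1),\qquad M_S=D_Sv_S=\frac1d\prod_{m\in S}u_m , \tag{1}
$$

where $u_m=(d_m+1)(d_m^2-1)\ge9$.

The figures of merit for an estimator $\hat\rho$ are the MSE $\mathcal E_{\rm M}(\rho)=\mathrm E\|\hat\rho-\rho\|_{\rm HS}^2$ and the mean trace distance $\mathcal E_{\rm tr}(\rho)=\frac12\mathrm E\,\mathrm{tr}|\hat\rho-\rho|$. With $N$ copies and linear reconstruction, the product SIC POM achieves [3]

$$
N\mathcal E_{\rm M}(\rho)=\prod_m(d_m^2+d_m-1)-\mathrm{tr}(\rho^2).
$$

The same formula holds for any product of POMs built from weighted 2-designs, so nothing below depends on the existence of SIC POMs. The right side is largest at $\rho=1/d$, where it equals

$$
M=\prod_m(d_m^2+d_m-1)-\frac1d=\sum_{S\ne\emptyset}M_S . \tag{2}
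$$

By the Cauchy–Schwarz inequality, the product SIC POM thus satisfies, for every $\rho$,

$$
\mathcal E_{\rm M}(\rho)\le\frac MN,\qquad \mathcal E_{\rm tr}(\rho)\le\frac12\sqrt{\frac{dM}{N}} . \tag{3}
$$

### B. Product protocols

A *product measurement* on a batch of $n$ copies has outcomes $\Pi^{(1)}_{x_1}\otimes\cdots\otimes\Pi^{(k)}_{x_k}$, where $\{\Pi^{(m)}_x\}$ is an arbitrary POM on the $n$ subsystems held by party $m$. We write sums over outcomes, which become integrals for continuous POMs.

A *product protocol* applies product measurements to successive batches of fresh copies, using at most $N$ copies in every run. The size of each batch and the local POMs may depend on shared randomness and on all parties' outcomes for earlier batches. The estimator is an arbitrary Hermitian-operator-valued function of the whole record. In particular, each party may measure all its $N$ subsystems at once.

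To compare these protocols with the product SIC POM at its worst state, define

$$
M_*=\lim_{\xi\to0}\ \liminf_{N\to\infty}\ \inf\ \sup_{\|\theta\|\le\xi}N\mathcal E_{\rm M}(\rho),\qquad \mathcal A=\frac{M}{M_*}, \tag{4}
$$

where the infimum is over product protocols. We call $\mathcal A$ the *advantage*. By Eq. (3), $\mathcal A\ge1$. A lower bound on $M_*$ is also a lower bound on the asymptotic worst-case value of $N\mathcal E_{\rm M}$ over all states.

### C. Fisher information and separable states

The Fisher information matrix of a distribution $P_\theta$ is $F_{\mu\nu}(\theta)=\mathrm E(\partial_\mu\ln P_\theta\,\partial_\nu\ln P_\theta)$. It cannot increase when part of the data is discarded. For an adaptive experiment, it is the sum of the expected conditional Fisher information matrices of the rounds.

We use the van Trees inequality [17] in the following form. Let the $\theta_\mu$ be independent, with compactly supported, continuously differentiable densities $f_\mu$, and let $J_\mu=\int (f_\mu')^2/f_\mu<\infty$. If the likelihood is smooth and positive on the support, then every estimator satisfies

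$$
\mathrm E(\hat\theta_\mu-\theta_\mu)^2\ge\frac{1}{\mathrm E F_{\mu\mu}(\theta)+J_\mu}, \tag{5}
$$

where the expectations include the prior. Our likelihoods are polynomials in $\theta$ that are positive on states of full rank. This route from Fisher information to tomographic lower bounds is standard; see, for example, Refs. [4,12].

We also use a theorem of Gurvits and Barnum [18]: on a $k$-partite system, $1+\Delta$ is fully separable whenever $\Delta$ is Hermitian and $\|\Delta\|_{\rm HS}\le2^{1-k/2}$. Hence $\rho$ is a mixture of product states whenever

$$
\|\theta\|\le R\equiv\frac{2^{1-k/2}}{d}. \tag{6}
$$

## III. MONOGAMY IN COLLECTIVE MEASUREMENTS

This section concerns a single party, whose dimension we denote by $d\ge2$. Let $\{\Pi_x\}$ be any POM on $n$ copies, and let $\alpha_j(x)$ be the reduced state of $\Pi_x/\mathrm{tr}(\Pi_x)$ on copy $j$. The symbol $\mathrm E$ denotes the average over $x$ with probabilities $\mathrm{tr}(\Pi_x)/d^n$, which are the outcome probabilities for the completely mixed state.

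Assign an arbitrary $d$-dimensional state $\gamma(x)$ to each outcome, and put

$$
p_j=\mathrm E\,\mathrm{tr}(\gamma\alpha_j),\qquad q_j=p_j-\frac1d .
$$

We shall prove that, *for every POM, every assignment $\gamma$, and every copy $l$,*

$$
\sum_{j=1}^n q_j^2\le4\Bigl(1-\frac1d\Bigr),\qquad\quad p_l^2+\frac14\sum_{j\ne l}q_j^2\le1 . \tag{7}
$$

The proof is in Sec. III A. Section III B shows that the constant is optimal, and Sec. III C puts the result in the form needed for tomography.

### A. A telescoping argument

The idea is to include the copies one at a time and to charge each overlap to the decrease of a potential. The potential is the trace of an operator square root. This choice was suggested by the barrier method of Batson, Spielman, and Srivastava [19], in the form given by Allen-Zhu, Liao, and Orecchia [20].

Introduce an auxiliary system $0$ of dimension $d$, and define

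$$
\omega=d\sum_x\gamma(x)\otimes\Pi_x .
$$

Let $\tau$ be the trace on systems $0,\dots,n$, normalized so that $\tau(1)=1$. Let $\tau_j$ be the partial trace over system $j$ divided by $d$. Operators are extended by the identity where necessary. If $V_j$ swaps systems $0$ and $j$, then

$$
0\le\omega\le d,\qquad \tau_0(\omega)=1,\qquad \tau(\omega V_j)=p_j . \tag{8}
$$

By continuity we may assume that $\omega$ is invertible, since this can be arranged by mixing every $\gamma(x)$ with a small amount of $1/d$.

For $j=0,\dots,n$, let

$$
\omega_j=\tau_{j+1}\cdots\tau_n(\omega),\qquad t_j=\tau(\sqrt{\omega_j}).
$$

Each $\omega_j$ inherits the first two properties in Eq. (8). From $\tau(\omega_j)=1$ and $\sqrt{\omega_j}\ge\omega_j/\sqrt d$ we get

$$
d^{-1/2}\le t_j\le1 . \tag{9}
$$

Fix $j\ge1$ and abbreviate $X=\sqrt{\omega_j}$, $Y=\sqrt{\omega_{j-1}}$, $V=V_j$, and $r=t_j/t_{j-1}$. The operator $Y$ acts trivially on system $j$, while $\tau_j(X^2)=Y^2$ and $\tau_j(V)=1/d$. Therefore

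$$
\tau(X^2V)=p_j,\qquad \tau(Y^2V)=\frac1d,\qquad \tau(X^2Y^{-1})=t_{j-1}. \tag{10}
$$

The swapped operator $VYV$ acts trivially on system $0$. Since $\tau_0(X^2)=\tau_0(Y^2)=1$, it follows that

$$
\tau(X^2\,VYV)=\tau(Y^2\,VYV)=\tau(VYV)=t_{j-1}. \tag{11}
$$

This is the essential use of the completeness of the POM.

Let $a,b\ge0$. Because $\tau([X,Y]V)$ is purely imaginary,

$$
a^2p_j-\frac{b^2}{d}=\mathrm{Re}\,\tau\Bigl[\,Y^{-1/2}(aX-bY)\cdot(aX+bY)VY^{1/2}\Bigr].
$$

We estimate the two factors in the norm $\|A\|_\tau=\sqrt{\tau(A^\dagger A)}$. Equation (10) gives

$$
\|Y^{-1/2}(aX-bY)\|_\tau^2=t_{j-1}(a^2+b^2-2abr),
$$

and the case $a=b$ shows that $r\le1$. Equation (11) and the triangle inequality give

$$
\|(aX+bY)VY^{1/2}\|_\tau\le(a+b)\sqrt{t_{j-1}} .
$$

By the Cauchy–Schwarz inequality,

$$
\Bigl|a^2p_j-\frac{b^2}{d}\Bigr|\le(a+b)\,t_{j-1}\sqrt{a^2+b^2-2abr}. \tag{12}
$$

If $q_j\ge0$, choose $(a,b)=(1,r)$. If $q_j<0$, choose $(a,b)=(r,1)$ and recall that $p_j\ge0$. In both cases the left side of Eq. (12) is at least $|q_j|$, and the right side equals $(1+r)t_{j-1}\sqrt{1-r^2}$. Hence

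$$
q_j^2\le4\,(t_{j-1}^2-t_j^2). \tag{13}
$$

Summing over $j$ and using Eq. (9) proves the first inequality in Eq. (7).

For the second inequality, relabel the copies so that $l=n$. Summing Eq. (13) over $j<n$ gives $\sum_{j<n}q_j^2\le4(1-t_{n-1}^2)$. Equation (12) with $j=n$ and $(a,b)=(1,0)$ gives $p_n\le t_{n-1}$. This completes the proof of Eq. (7).

### B. Optimality of the constant

The constant 4 is approached by Keyl's measurement [21]. Decompose the $n$-copy space into irreducible representations of the unitary group, labeled by Young diagrams $\lambda$. In each summand, measure the POM formed by the orbit $U^{\otimes n}|v_\lambda\rangle$ of a highest-weight vector. For this outcome, $\sum_j\alpha_j=U\,\mathrm{diag}(\lambda)\,U^\dagger$. The choice $\gamma=U|1\rangle\langle1|U^\dagger$ then gives $\sum_jp_j=\mathrm E\lambda_1$.

As $d\to\infty$, the distribution of $\lambda$ tends to the Plancherel measure, for which $\mathrm E\lambda_1/\sqrt n\to2$ as $n\to\infty$ [22,23]. Since $\sum_jq_j^2\ge(\sum_jq_j)^2/n$, no smaller dimension-independent constant can replace 4 in either inequality of Eq. (7).

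Conversely, Eq. (7) contains the Vershik–Kerov bound $\mathrm E\lambda_1\le2\sqrt n$ for the Plancherel measure [23]. Unweighted estimates of this type, which bound a sum of $n$ overlaps by a multiple of $\sqrt n$, underlie Refs. [9,11,12] and are the closest predecessors of Eq. (7) that we know. Even when applied to every subset of the copies, they allow $q_j\propto j^{-1/2}$, for which the sum of squares diverges. The second inequality in Eq. (7) also controls how the other overlaps vanish as $p_l\to1$, which will lead to exact optimality statements.

### C. The overlap matrix

Put $A_j=\alpha_j-1/d$, and define the *overlap matrix* of the POM by

$$
g_{ij}=\frac{d}{d-1}\,\mathrm E\,\mathrm{tr}(A_iA_j). \tag{14}
$$

It is positive semidefinite, with entries between $-1/(d-1)$ and $1$. We claim that *every row $i$ satisfies*

$$
\sum_jg_{ij}^2\le5,\qquad \sum_jg_{ij}^8\le1,\qquad \sum_j|g_{ij}|^s\le c_s+\frac7{d-1}, \tag{15}
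$$

*where $c_2=4$, $c_3=16/9$, $c_4=4/3$, and $c_s=1$ for $s\ge5$.*

Take $\gamma=\alpha_i$ in Eq. (7), so that $q_j=(1-1/d)g_{ij}$. For every $l$ this gives

$$
\sum_jg_{ij}^2\le\frac{4d}{d-1},\qquad \sum_{j\ne l}g_{ij}^2\le4(1-g_{il})\Bigl(\frac{d+1}{d-1}+g_{il}\Bigr). \tag{16}
$$

For small $d$ we supplement this with an elementary estimate. Let $w\in\mathbb R^n$ be a unit vector, let $B$ be traceless and Hermitian with $\mathrm{tr}(B^2)=1$, and let $O=\sum_jw_jB^{(j)}$, where $B^{(j)}$ acts on copy $j$. The variance of $O$ in the state $\Pi_x/\mathrm{tr}(\Pi_x)$ is nonnegative, so

$$
\mathrm E\Bigl[\sum_jw_j\,\mathrm{tr}(BA_j)\Bigr]^2\le\frac{\mathrm{tr}(O^2)}{d^n}=\frac1d .
$$

Summing over an orthonormal basis of operators $B$ shows that

$$
g\le d+1 \tag{17}
$$

as a matrix. Thus $\sum_jg_{ij}^2=(g^2)_{ii}\le d+1$. Using this for $d\le4$ and Eq. (16) for $d\ge5$ proves the first claim in Eq. (15).

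Next we bound individual entries. Let $P_\pm$ be the projectors onto the symmetric and antisymmetric subspaces of two copies. The inequality $\gamma\otimes1+1\otimes\gamma\le2P_++P_-$ holds for pure $\gamma$, and hence for all $\gamma$. The normalized outcomes average to the completely mixed state, so $p_j+p_l\le\frac32+\frac1{2d}$ for $j\ne l$. With $\gamma=\alpha_i$, this reads

$$
g_{ij}+g_{il}\le\tfrac32\qquad(j\ne l). \tag{18}
$$

Since $g$ is symmetric and $g_{ij}\le\max(g_{ii},g_{jj})$, we obtain $g_{ij}\le3/4$ for $i\ne j$.

The lower bound $g_{ij}\ge-3/4$ is automatic for $d\ge3$. For $d=2$, let $\boldsymbol s_i$ and $\boldsymbol s_j$ be the Bloch vectors of $\alpha_i$ and $\alpha_j$. Let $f$ be the singlet weight of the normalized outcome on copies $i$ and $j$, so that $\mathrm Ef=1/4$. Along any axis, the difference of the two Pauli operators only couples the singlet to one triplet state, with matrix element 2. Hence $|\boldsymbol s_i-\boldsymbol s_j|\le4\sqrt{f(1-f)}$, and by concavity

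$$
g_{ij}=\mathrm E(\boldsymbol s_i\cdot\boldsymbol s_j)\ge-\tfrac14\mathrm E|\boldsymbol s_i-\boldsymbol s_j|^2\ge-4\,\mathrm E[f(1-f)]\ge-\tfrac34 .
$$

Thus $|g_{ij}|\le3/4$ for $i\ne j$ in every dimension, and

$$
\sum_jg_{ij}^8\le g_{ii}^8+\Bigl(\frac34\Bigr)^6\sum_{j\ne i}g_{ij}^2 .
$$

If $g_{ii}\le3/4$, the right side is at most $(3/4)^8+5(3/4)^6<1$. If $g_{ii}\ge3/4$, Eq. (16) with $l=i$ bounds the last term by $16(3/4)^6(1-g_{ii})\le3(1-g_{ii})$. This is at most $1-g_{ii}^8$, because $1+g_{ii}+\dots+g_{ii}^7>3$. The second claim follows.

For $s=2$ the third claim is contained in Eq. (16), so let $s\ge3$. Let $y=g_{il}\ge0$ be the largest entry of row $i$. Let $z$ be the largest of the remaining entries, or $0$ if none is positive. By Eq. (18), $z\le\min(y,\frac32-y)$. For $j\ne l$ we have $|g_{ij}|^{s-2}\le z^{s-2}+1/(d-1)$. Moreover, $\sum_{j\ne l}g_{ij}^2$ is at most $5$ and also at most $4(1-y^2)+8(1-y)/(d-1)$. Since $z(1-y)\le1/4$,

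$$
\sum_j|g_{ij}|^s\le\bigl[y^s+4z^{s-2}(1-y^2)\bigr]+\frac7{d-1}.
$$

The bracket is at most $y^{s-2}(4-3y^2)$. The maximum of this function is $16/9$ for $s=3$ and $4/3$ for $s=4$. For $s=5$ it increases on $[0,3/4]$ to the value $999/1024$. For $s=5$ and $y\ge3/4$, we use instead

$$
4z^3(1+y)\le4\bigl(\tfrac32-y\bigr)^3(1+y)<3<1+y+y^2+y^3+y^4 .
$$

The two strict inequalities hold at $y=3/4$ and persist by monotonicity. Multiplying by $1-y$ shows that the bracket is again at most 1. Larger $s$ follow from $|g_{ij}|\le1$, and Eq. (15) is proved.

## IV. PRODUCT SIC POMS AND LOCAL COLLECTIVE MEASUREMENTS

We return to $k\ge2$ parties with total dimension $d$. The main conclusions are as follows.

*For all $k\ge2$ and all local dimensions,*

$$
\mathcal A\le6 . \tag{19}
$$

*If $N\ge2^{k-1}d^2M$, then every product protocol satisfies*

$$
\sup_\rho\mathcal E_{\rm tr}(\rho)\ge\frac1{150}\sqrt{\frac{dM}{N}} . \tag{20}
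$$

*For two parties, $\mathcal A>9/8$. For $k\ge8$ and all local dimensions,*

$$
\mathcal A\le\frac1{1-\beta_k},\qquad \beta_k=10^{-k}\sum_{s=0}^7\binom ks9^s . \tag{21}
$$

*Finally, for fixed $k\ge2$ and $d_{\min}=\min_md_m$,*

$$
\limsup_{d_{\min}\to\infty}\mathcal A\le c_k . \tag{22}
$$

Sections IV A and IV B establish the general bounds. Sections IV C and IV D treat two parties and many parties, respectively.

### A. Fisher information of product protocols

Consider one product measurement on $n$ copies, and attach the superscript $(m)$ to the quantities of Sec. III for party $m$. At $\theta=0$ the outcomes of different parties are independent, and for $\mu\sim S$,

$$
\partial_\mu\ln P_\theta\big|_{\theta=0}=d\sum_{i=1}^n\mathrm{tr}\Bigl(B_\mu\bigotimes_m\alpha_i^{(m)}\Bigr)=d\prod_{m\notin S}d_m^{-1/2}\sum_{i=1}^n\prod_{m\in S}\mathrm{tr}\bigl(B_\mu^{(m)}A_i^{(m)}\bigr), \tag{23}
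$$

where $B_\mu^{(m)}$ is the $m$th factor of $B_\mu$. Squaring, summing over the sector, and averaging over the independent outcomes yields

$$
\frac1{D_S}\sum_{\mu\sim S}F_{\mu\mu}(0)=\frac{n\,G_S}{v_S},\qquad G_S=\frac1n\sum_{i,j}\prod_{m\in S}g^{(m)}_{ij}. \tag{24}
$$

The product SIC POM has $n=1$ and $G_S=1$, so $G_S$ is the gain per copy in sector $S$.

Let $\Gamma_S\ge1$ be the supremum of $G_S$ over all $n$ and all product measurements. Then

$$
\begin{aligned}
\Gamma_S&\le d_m+1 &&\text{if } S=\{m\},\\
\Gamma_S&\le\min\Bigl\{5,\ c_{|S|}+\frac7{d_{\min}-1}\Bigr\} &&\text{if } |S|\ge2,\\
\Gamma_S&=1 &&\text{if } |S|\ge8 .
\end{aligned} \tag{25}
$$

The first line follows from Eq. (17). For the others, keep $s=2$, $|S|$, or $8$ of the factors in Eq. (24) and bound the rest in modulus by 1. Then apply Hölder's inequality with exponent $s$ to the sum over $j$, and use Eq. (15).

In particular, at the completely mixed state, no product measurement of any size yields more Fisher information per copy than the product SIC POM in a sector of eight or more parties.

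A bound at the single point $\theta=0$ does not yet constrain estimators, especially when $n$ grows with $N$. Away from this point the parties' outcomes are correlated, and Eq. (24) fails. We restore independence by revealing classical side information, a device familiar from noisy quantum metrology [24].

Let $0<\eta<1$ and $\|\theta\|\le\eta R$. By Eq. (6), the state $\sigma=1/d+(\rho-1/d)/\eta$ is a mixture of product states. Keep this mixture fixed, and write a small perturbation of $\rho$ as

$$
\rho+\Delta=(1-\eta)\Bigl(\frac1d+\frac{\Delta}{1-\eta}\Bigr)+\eta\sigma .
$$

A batch of $n$ copies can then be prepared as follows. Each copy is independently flagged with probability $\eta$. A flagged copy is prepared in a product state drawn from the mixture for $\sigma$. An unflagged copy is prepared in the state $1/d+\Delta/(1-\eta)$.

Revealing the flags and the chosen product states cannot decrease the Fisher information, and their distribution does not depend on $\Delta$. Given this information, the flagged copies are fixed local ancillas. The measurement then acts as a product measurement on the $n'$ unflagged copies. By Eq. (24), its Fisher information at $\Delta=0$, averaged over the sector $S$, is at most $n'\Gamma_S/[(1-\eta)^2v_S]$.

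Now use $\mathrm En'=(1-\eta)n$ and add the contributions of the batches. For the full record of any product protocol, we obtain

$$
\frac1{D_S}\sum_{\mu\sim S}F_{\mu\mu}(\theta)\le\frac{N\,\Gamma_S}{(1-\eta)\,v_S}\qquad\text{whenever }\|\theta\|\le\eta R . \tag{26}
$$

The radius of this neighborhood does not depend on the batch sizes.

### B. Mean squared error and mean trace distance

Fix $\delta>0$. For $\mu\sim S$, let the $\theta_\mu$ be independent with density

$$
\frac1{L_S}\cos^2\frac{\pi\theta_\mu}{2L_S}\quad\text{on }[-L_S,L_S],\qquad L_S^2=\frac{\pi^2v_S}{\delta N}.
$$

Direct integration gives

$$
J_\mu=\frac{\delta N}{v_S},\qquad \mathrm E\theta_\mu^2=\frac{\kappa v_S}{\delta N},\qquad \mathrm E\theta_\mu^4=L_S^4\Bigl(\frac15-\frac4{\pi^2}+\frac{24}{\pi^4}\Bigr)\le3(\mathrm E\theta_\mu^2)^2, \tag{27}
$$

where $\kappa=\pi^2/3-2<1.29$. On the support of this prior, $\|\theta\|^2\le\pi^2M/(\delta N)$.

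Equations (5) and (26), together with the convexity of $1/x$ within each sector, show that every estimator has a prior-averaged MSE of

$$
\mathrm E\|\hat\rho-\rho\|_{\rm HS}^2\ge\frac1N\sum_S\frac{M_S}{\Gamma_S/(1-\eta)+\delta}\qquad\text{if }N\ge\frac{\pi^2M}{\delta\eta^2R^2}. \tag{28}
$$

Take $\delta=\eta<1/2$. Since $\Gamma_S\ge1$, each denominator is at most $\Gamma_S/(1-2\eta)$, and therefore

$$
\sup_{\|\theta\|\le\eta R}N\mathcal E_{\rm M}(\rho)\ge(1-2\eta)\sum_S\frac{M_S}{\Gamma_S}\qquad\text{if }N\ge\frac{\pi^2M}{\eta^3R^2}. \tag{29}
$$

Letting $\eta\to0$ gives

$$
M_*\ge\sum_S\frac{M_S}{\Gamma_S}. \tag{30}
$$

To deduce Eq. (19), note that Eqs. (1) and (25) imply

$$
d\Bigl(\sum_S\frac{M_S}{\Gamma_S}-\frac M6\Bigr)\ge\frac1{30}\sum_{l<m}u_lu_m+\sum_m\Bigl(d_m^2-1-\frac{u_m}6\Bigr).
$$

Since all $u_m\ge9$, we have $u_lu_m\ge9(u_l-9)+9(u_m-9)$. Every party belongs to some pair, so the first term is at least $\frac3{10}\sum_m(u_m-9)$. The second is at least $-\frac16\sum_m(u_m-9)$. Hence $\sum_SM_S/\Gamma_S\ge M/6$, which proves Eq. (19).

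We turn to the trace distance and choose $\eta=1/2$ and $\delta=20$. The condition in Eq. (28) then holds for $N\ge2M/R^2=2^{k-1}d^2M$. Because $u_l+u_m\le\frac29u_lu_m$, the sectors with $|S|\ge2$ carry at least $9/11$ of $M$. Their denominators in Eq. (28) are at most 30. Thus every estimator, including the posterior mean, has a prior-averaged MSE of at least $3M/(110N)$.

Draw $\rho$ from the prior and run the protocol. Given the record, draw $\rho'$ independently from the posterior, and put $W=\rho-\rho'$. The states $\rho$ and $\rho'$ have the same joint distribution with the record, so the triangle inequality gives

$$
\mathrm E\,\mathrm{tr}|W|\le2\,\mathrm E\,\mathrm{tr}|\hat\rho-\rho|\le4\sup_\rho\mathcal E_{\rm tr}(\rho). \tag{31}
$$

The second moment of $W$ is twice the MSE of the posterior mean, so

$$
\mathrm E\,\mathrm{tr}(W^2)\ge\frac{3M}{55N}. \tag{32}
$$

For the fourth moment, let $H=\sum_\mu\theta_\mu B_\mu$. The coefficients are independent and symmetric, and $\mathrm{tr}(B_\mu B_\nu B_\mu B_\nu)\le\mathrm{tr}(B_\mu^2B_\nu^2)$. Using Eq. (27) and the identity $\sum_{\mu\sim S}B_\mu^2=D_S/d$, we find

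$$
\mathrm E\,\mathrm{tr}(H^4)\le3\,\mathrm{tr}\Bigl[\Bigl(\sum_\mu\mathrm E(\theta_\mu^2)B_\mu^2\Bigr)^2\Bigr]=\frac3d\Bigl(\frac{\kappa M}{20N}\Bigr)^2 .
$$

The triangle inequality for the Schatten 4-norm gives $\mathrm E\,\mathrm{tr}(W^4)\le16\,\mathrm E\,\mathrm{tr}(H^4)$. By Hölder's inequality and Eq. (32),

$$
\mathrm E\,\mathrm{tr}|W|\ge\frac{[\mathrm E\,\mathrm{tr}(W^2)]^{3/2}}{[\mathrm E\,\mathrm{tr}(W^4)]^{1/2}}\ge\frac{20\,(3/55)^{3/2}}{\sqrt{48}\,\kappa}\sqrt{\frac{dM}N}>0.028\sqrt{\frac{dM}N}.
$$

Together with Eq. (31), this proves Eq. (20).

These bounds determine the number of copies needed at high accuracy. Suppose that a product protocol achieves $\mathcal E_{\rm tr}(\rho)\le\varepsilon$ for all $\rho$, where

$$
\varepsilon<\frac1{150\sqrt{2^{k-1}d}} . \tag{33}
$$

Its budget $N$ must exceed the integer $N_0=2^{k-1}d^2M$. Otherwise it would also be a protocol with budget $N_0$, contradicting Eq. (20). Hence Eq. (20) applies and gives $N\ge dM/(150\varepsilon)^2$. By Eq. (3), the product SIC POM succeeds with $\lceil dM/(4\varepsilon^2)\rceil$ copies. In the range (33), the optimal number of copies is therefore

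$$
N=\Theta\Bigl(\frac1{\varepsilon^2}\prod_{m=1}^k(d_m^3+d_m^2-d_m)\Bigr), \tag{34}
$$

with constants independent of $k\ge2$ and of the dimensions.

### C. Bipartite systems

For two parties of equal dimension $d_1$, Eq. (34) gives $N=\Theta(d_1^6/\varepsilon^2)$ when $\varepsilon<1/(213\,d_1)$. Unlimited local memories thus leave the order of the cost unchanged in this range. They do change the constant, as we now show.

Let every party measure its subsystems in pairs, using the covariant version of the two-copy measurements of Zhu and Hayashi [5]. The outcomes for party $m$ are

$$
\frac{d_m(d_m+1)}2\,\psi\otimes\psi\,\mathrm d\psi,\qquad \frac{d_m(d_m-1)}2\,(Q\otimes Q)P_-\,\mathrm dQ ,
$$

where $\psi$ and $Q$ range over the projectors of rank one and rank two with their invariant probability measures. The two families integrate to $P_+$ and $P_-$, respectively. Both reduced states equal $\psi$ in the first family and $Q/2$ in the second. All four entries of the overlap matrix are therefore

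$$
\frac{d_m}{d_m-1}\Bigl[\frac{d_m+1}{2d_m}\Bigl(1-\frac1{d_m}\Bigr)+\frac{d_m-1}{2d_m}\Bigl(\frac12-\frac1{d_m}\Bigr)\Bigr]=\frac34 .
$$

By Eq. (24), the gain is

$$
G_S=2\Bigl(\frac34\Bigr)^{|S|}, \tag{35}
$$

which equals $3/2$, $9/8$, and $27/32$ for sectors of one, two, and three parties.

Each $A_i^{(m)}$ has mean zero and, by unitary covariance, an isotropic second moment on the traceless Hermitian operators. Equation (23) then shows that $F(0)$ is diagonal, with $F_{\mu\mu}(0)=2G_S/v_S$ for $\mu\sim S$.

To construct an estimator, define for each pair of copies the bounded statistic

$$
Z_\mu=\frac{\partial_\mu\ln P_\theta|_{\theta=0}}{F_{\mu\mu}(0)} .
$$

Its mean $\varphi(\theta)$ is a polynomial map with $\varphi(0)=0$, and the derivative of $\varphi$ at $0$ is the identity. Given $\zeta>0$, the inverse function theorem provides a closed ball $K$ around $0$ on which a local inverse $\varphi^{-1}$ is $(1+\zeta)$-Lipschitz. Average $Z$ over $\lfloor N/2\rfloor$ pairs, project the average onto $K$, and apply $\varphi^{-1}$. Projection onto $K$ does not increase distances, so for all sufficiently small $\theta$,

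$$
\mathcal E_{\rm M}(\rho)\le\frac{(1+\zeta)^2\,\mathrm E_\theta\|Z\|^2}{\lfloor N/2\rfloor}.
$$

As $\theta\to0$, the expectation on the right tends to $\sum_SM_S/(2G_S)$. Since $\zeta$ is arbitrary, for two parties we obtain

$$
M_*\le\frac23\bigl(M_{\{1\}}+M_{\{2\}}\bigr)+\frac89M_{\{1,2\}}<\frac89M . \tag{36}
$$

Thus $\mathcal A>9/8$ for all local dimensions. For two qubits, the scaled MSE at the completely mixed state drops from $24.75$ to $21$.

The lower bound also changes the comparison between joint and product measurements. On single copies, the joint SIC POM has only a small advantage for two parties [3]. Joint collective measurements, however, achieve $N\mathcal E_{\rm M}(\rho)\le4d-3$ for all $\rho$ [6]. Since $M\ge d^2$, Eq. (19) shows that their large-sample worst-case MSE is smaller than that of every product protocol by a factor of at least $d/24$.

### D. Multipartite systems

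By Eq. (35), the two-copy measurement already loses to the product SIC POM in sectors of three parties. For large sectors, Eq. (25) excludes a gain by any product measurement. It remains to check that these sectors account for almost all of $M$.

Form a random set by including each party $m$ independently with probability $u_m/(1+u_m)\ge9/10$. By Eqs. (1) and (2), the ratio $M_S/M$ is the probability of obtaining $S$, conditioned on the set being nonempty. The probability of obtaining fewer than eight parties is at most the binomial tail $\beta_k$, and the conditioning only lowers it. Equations (25) and (30) therefore give

$$
M_*\ge\sum_{|S|\ge8}M_S\ge(1-\beta_k)M ,
$$

which is Eq. (21). Since $\beta_k=O(k^710^{-k})$, the advantage tends to 1 exponentially fast, uniformly in the local dimensions. For example, $\mathcal A<1.08$ for ten parties and $\mathcal A<1.005$ for twelve.

If instead $k$ is fixed and $d_{\min}\to\infty$, the sector containing all parties carries a fraction of $M$ that tends to 1. Its gain is at most $c_k+7/(d_{\min}-1)$ by Eq. (25), and Eq. (22) follows from Eq. (30). The advantage is thus asymptotically at most $4$, $16/9$, and $4/3$ for two, three, and four parties, and it tends to 1 for five or more.

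## V. SUMMARY

We have bounded the improvement over the product SIC POM that is available to two or more parties with unlimited local quantum memories, when they share no additional entanglement and communicate only between batches. In the large-sample limit, the worst-case MSE can be reduced by at most a factor of 6. At the accuracies specified in Eq. (33), the product SIC POM also uses the optimal number of copies for the mean trace distance, up to a universal constant. Both results follow from a monogamy inequality that bounds the sum of squared overlaps between a measurement outcome and the individual copies.

For two parties, local two-copy measurements give an advantage of more than $9/8$ near the completely mixed state. The advantage tends to 1 exponentially in the number of parties and, for five or more parties, as the local dimensions grow.

We have not determined the exact large-dimension advantage for two, three, or four parties. Equation (35) suggests the values $9/8$, $1$, and $1$, but we have no proof. We also do not know whether Eq. (34) holds at constant accuracy, because our argument requires the states in the prior to be separable.
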